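# Optimal Quadrature Weights for Discretization Invariant Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer acting on neural fields is discretization invariant, in the sense of Wang and Golland, if its output can be computed from samples on any point set $X$ with error at most a constant times the variation of the field times the discrepancy $D(X)$. For a convolution with convex support on $[0,1]^d$, the sample mean guarantees only $D(X)^{1/d}$. We determine how much can be gained by using the same samples differently. For $d\ge2$, fields of bounded Hardy–Krause variation, and any Lipschitz kernel cut off to a convex set, every point set carries signed weights of bounded total size whose error is $O(D(X)^{d/(2(d-1))})$. No algorithm, linear or not, has a better guarantee in terms of discrepancy, even for the indicator of a ball. In the plane, all these convolutions are therefore discretization invariant after reweighting. For $d\ge3$, integration over a convex body in the open cube is discretization invariant only if the body is an axis-parallel box. For general bounded kernels, we give a condition that is necessary for invariance and sufficient up to a logarithmic factor.

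## 1 Introduction

A neural field can be queried anywhere, but a network that takes it as input sees only a finite point set $X$. Wang & Golland (2023) call a layer discretization invariant if its output can be recovered from these samples with error at most $kV(f)D(X)$, where $V(f)$ is the variation of the field. They build layers from integrals and replace each integral by a sample mean, relying on the Koksma–Hlawka inequality for the bound.

Their principal example is a convolution whose kernel is a polynomial or an MLP cut off to a support $S$. The cutoff matters. A disc or a tilted square has infinite Hardy–Krause variation, and for convex $S$ the sample mean guarantees only $D(X)^{1/d}$. Designing the nodes for $S$ does not help, because one point set must serve every translate of the kernel. The definition does permit other discrete operators, and its authors remark that quadrature weights could replace $1/|X|$. We ask how far this freedom goes.

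The table gives the largest exponent of $D(X)$ that holds for all point sets when $S$ is a ball. The first row is classical, and the second is our main result.

| Dimension | 2 | 3 | 4 | 5 | $d$ |
|---|---|---|---|---|---|
| Sample mean | 1/2 | 1/3 | 1/4 | 1/5 | $1/d$ |
| Best discrete operator | 1 | 3/4 | 2/3 | 5/8 | $d/(2(d-1))$ |

**Summary of contributions:** we prove a weighted Koksma–Hlawka inequality with exponent $d/(2(d-1))$ for monotone kernels and for Lipschitz kernels with convex support. It holds on every point set and has no logarithmic factor. We construct point sets, including low discrepancy ones, on which no algorithm does better. We identify the convex supports that give discretization invariance, and we describe all invariant linear layers with bounded kernels up to a logarithmic factor. All results use Hardy–Krause variation and box discrepancy on the cube.

## 2 Related Work

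**Discretization invariant networks.** Neural operators are required to converge as the mesh is refined (Kovachki et al., 2023), and Mis et al. (2026) represent architectures that are stable under changes of discretization. We study the finite-sample definition of Wang & Golland (2023).

**Koksma–Hlawka inequalities on convex sets.** The error of the sample mean over convex sets, called isotropic discrepancy, is at most $4dD(X)^{1/d}$ (Niederreiter & Wills, 1975), and this exponent is sharp (Zaremba, 1970). It is at least of order $N^{-2/(d+1)}$ for every $N$-point set (Schmidt, 1975). Harman (2010) and Brandolini et al. (2013) extend the Koksma–Hlawka inequality to discontinuous integrands by putting the geometry of the discontinuity into the discrepancy. These are the closest results to ours, and all of them keep equal weights. We keep the ordinary discrepancy and change the weights. On any low discrepancy set, the resulting error is polynomially smaller than Schmidt's bound.

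**Nodes and weights adapted to a measure.** Nodes chosen for a single measure achieve error $N^{-1}$ up to logarithms (Aistleitner & Dick, 2014; Aistleitner et al., 2018). Dick et al. (2019) bound the discrepancy of importance weights on given nodes for smooth densities. Hayakawa (2026) optimizes positive weights on a fixed pool of points in a reproducing kernel Hilbert space.

**Optimal recovery.** For isotropic Sobolev spaces, the quality of an arbitrary point set is governed by its distance function (Narcowich et al., 2005; Krieg & Sonnleitner, 2024). Our proof establishes a sampling inequality of this kind in terms of discrepancy. It uses the duality of Smolyak and Bakhvalov (Bakhvalov, 1971), Haar expansions as in Roth (1954), the truncation of Smolyak (1963), and the cell counting behind the isotropic discrepancy bound. Our lower bound subtracts two oscillations that agree on $X$, an idea used for lattices by Byrenheid et al. (2017).

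## 3 Discretization Invariance with Optimal Weights

### 3.1 Discrete Operators

Fix $d\ge2$ and $\Omega=[0,1]^d$. A *box* is a product of intervals of any type. The discrepancy of a nonempty finite set $X\subset\Omega$ is
$$D(X)=\sup_{R\text{ a box in }\Omega}\left|\frac{|X\cap R|}{|X|}-|R|\right|,$$
which is within a factor $2^d$ of the star discrepancy.

Our fields form the space $\mathcal F$ of right-continuous functions of bounded Hardy–Krause variation. By Aistleitner & Dick (2015, Theorem 3), these are exactly the functions
$$f=\int \mathbb 1_{[t,\mathbf 1]}\,d\nu(t)\tag{1}$$
with $\nu$ a finite signed Borel measure on $\Omega$. Moreover $\|f\|:=|\nu|(\Omega)=|f(0)|+V(f)$, where $V$ is the variation anchored at $0$. Constants $c,C>0$ and those implied by $\lesssim$ depend only on $d$, unless stated otherwise.

**Definition 3.1.** For a bounded measurable kernel $w$, let $\mathcal H_w[f]=\int_\Omega wf$. Its optimal error on $X$ is
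$$E(w,X)=\inf_{\hat{\mathcal H}}\ \sup_{V(f)\le1}\big|\mathcal H_w[f]-\hat{\mathcal H}[f]\big|,$$
where $\hat{\mathcal H}$ ranges over all maps that depend only on $f|_X$. The layer is *discretization invariant* if $E(w,X)\le kD(X)$ for some $k$ and all $X$.

By part (a) of the following standard lemma, this agrees with the definition of Wang & Golland. A function-valued layer is invariant when the same $k$ works at every output point.

**Lemma 3.2.**

(a) $E(w,X)=\sup\{|\mathcal H_w[u]|:u|_X=0,\ V(u)\le1\}$, and a weighted sum of samples attains this error.

(b) Suppose that $|\mathcal H_w[u]|\le\epsilon\|u\|+b\max_X|u|$ for all $u\in\mathcal F$. Then there are weights with $\sum_x|c_x|\le b+\epsilon$ and $|\mathcal H_w[f]-\sum_xc_xf(x)|\le2\epsilon V(f)$ for all $f\in\mathcal F$.

### 3.2 Monotone and Convex Kernels

A *monotone kernel* is a function $\Omega\to[0,1]$ that is monotone in each coordinate, with the direction fixed separately for each coordinate. Let $\|w\|_{\mathcal M}$ be the infimum of $\sum_m|b_m|$ over finite representations $w=\sum_mb_mw_m$ by monotone kernels.

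**Lemma 3.3.** Let $S$ be convex, and suppose that $|\phi|\le\Lambda$ and $|\phi(x)-\phi(y)|\le\Lambda\|x-y\|_1$ on $\Omega$. Then $\|\phi\mathbb 1_S\|_{\mathcal M}\le C\Lambda$.

### 3.3 A Weighted Koksma–Hlawka Inequality

Throughout the paper,
$$\alpha=\frac{d}{2(d-1)}.$$

**Theorem 3.4.** For every $X$ and every $w$ with $\|w\|_{\mathcal M}<\infty$, there are real weights with $\sum_{x\in X}|c_x|\le C\|w\|_{\mathcal M}$ such that
$$\left|\int_\Omega wf-\sum_{x\in X}c_xf(x)\right|\le C\,\|w\|_{\mathcal M}\,V(f)\,D(X)^{\alpha}\qquad\text{for all }f\in\mathcal F .$$

The weights do not depend on $f$. Their bounded total size means that errors in the sampled values are amplified by at most a constant. Applying the theorem and Lemma 3.3 at each output point gives the following.

**Corollary 3.5.** Let $K=\phi\mathbb 1_S$, with $S\subset\mathbb R^d$ convex and $\phi$ Lipschitz on $[-1,1]^d$. On every $X$, the convolution $f\mapsto\int_\Omega K(\cdot-x')f(x')\,dx'$ has a linear discrete operator with error at most $C_{d,\phi}V(f)D(X)^\alpha$ at every output point. For $d=2$, it is discretization invariant.

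In the plane, Theorem 3.4 follows from the explicit rule in Section 5. Appendix B.2 proves it for $d\ge3$. Here is an outline, with $\delta=D(X)$.

1. The main task is to bound $\int wu$ when $u$ vanishes on $X$ and $\|u\|=1$.
2. Such a field has integral at most $\delta$ over every box. This forces its Haar components on boxes of volume much larger than $\sqrt\delta$ to be small.
3. The components of $w$ on boxes of volume much smaller than $\delta^\alpha$ can be discarded.
4. Apart from negligible terms, each remaining component of $w$ is constant in one direction on the boxes that carry $u$. The isotropic discrepancy argument then runs in dimension $d-1$, and gives $\delta\cdot(\delta^{-1/2})^{(d-2)/(d-1)}=\delta^\alpha$.
5. The contributions decay geometrically away from finitely many critical scales, so no logarithm is lost.

## 4 Limits of Discretization Invariance

### 4.1 Convex Supports

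In this subsection, $S\subset(0,1)^d$ is compact and convex with nonempty interior.

**Theorem 4.1.** Suppose that the normal of $S$ has at least $d-1$ nonzero coordinates on a part of $\partial S$ of positive area. Then there is $c_S>0$ such that, for all sufficiently small $\delta$, some $X$ satisfies
$$D(X)\le\delta,\qquad E(\mathbb 1_S,X)\ge c_S\,\delta^\alpha .$$
For every sufficiently large power of two $N$, this holds with $|X|=N$ and $\delta=C(\log N)^{d-1/2}/N$.

The hypothesis holds for balls, for all smooth bodies, and for polytopes with a facet in general position. For these bodies, Theorems 3.4 and 4.1 give the exact order
$$\sup_{D(X)\le\delta}E(\mathbb 1_S,X)\asymp\delta^{d/(2(d-1))}.$$

The construction has three steps.

1. Take a $\pm1$ checkerboard $F$ in the first $d-1$ variables, with about $a^{d-1}$ cells. Take a square wave $G$ in the last variable, with about $a^{d-1}$ periods.
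2. Change the sign of $F$ on about $a^{d-1}$ cubes of side $1/a$ along $\partial S$, so that it correlates with $S$. The variation of $F-G$ remains of order $a^{d-1}$.
3. Sample $X$ from the set $\{F=G\}$. Its discrepancy is of order $a^{-2(d-1)}$, because the two oscillations multiply, and $F-G$ vanishes on it.

A local version of this construction shows that the plane is exceptional.

**Theorem 4.2.** Let $d\ge3$. The layer $f\mapsto\int_Sf$ is discretization invariant if and only if $S$ is an axis-parallel box.

Thus convolution with a small ball in three dimensions does not meet Definition 3.1 under any choice of discrete operators.

### 4.2 General Kernels

For $k\in\mathbb N_0^d$, a *$k$-box* is a half-open dyadic box with sides $2^{-k_i}$. Its volume is $v_k=2^{-|k|}$, where $|k|=\sum_ik_i$. Let $P_k$ average over $k$-boxes, with $P_k=0$ if some $k_i=-1$. The Haar component
$$w_k=\sum_{e\in\{0,1\}^d}(-1)^{|e|}P_{k-e}w$$
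is constant on each $k$-box $R$, with value $w_k(R)$. A *slab* is the family of $k$-boxes whose $i$th side is a given interval, for some $i$. Put
$$[w]=\sup_k\ \max_{\text{slabs}}\ \sum_{R\text{ in the slab}}|w_k(R)| .$$

**Theorem 4.3.** For every bounded measurable $w$,
$$\sup_X\frac{E(w,X)}{D(X)}\ge c\,[w],\qquad\text{and}\qquad E(w,X)\le C\,[w]\,D(X)\log^{2d}\frac2{D(X)}\quad\text{for all }X.$$

By Lemma A.1(a) in dimension $d-1$, the quantity $[w]$ is finite when the sections of $w$ by axis-parallel hyperplanes have uniformly bounded norm (1). Reweighting therefore removes one variable from the classical requirement that $w$ itself have bounded variation. In the plane these sections are lines, and a convex set meets each line in an interval.

## 5 Design of Reweighted Convolutions

**The plane.** Let $S\subset[0,1]^2$ have a nonincreasing indicator in both coordinates, and let $\delta=D(X)$. Other orientations are handled by reflection. Lemma 3.3 reduces convex supports to a bounded number of such sets. Complete the upper boundary of $S$, using vertical segments and pieces of the boundary of the square, to a monotone curve from $(0,1)$ to $(1,0)$.

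1. Starting at $(s_0,t_0)=(0,1)$, mark points $(s_k,t_k)$ along the curve so that each rectangle $R_k=[s_{k-1},s_k]\times[t_k,t_{k-1}]$ has area $2\delta$. The last rectangle $R_K$ ends at $(1,0)$ and may be smaller.
2. Let $T_k=[s_{k-1},s_k)\times[0,t_k)$ be the column below $R_k$. Give weight $1/|X|$ to every sample in a column.
3. For each $k<K$, choose a sample $y_k$ in the interior of $R_k$. Give it the weight
$$b_k=|T_k|+|S\cap R_k|-\frac{|X\cap T_k|}{|X|}.$$

Appendix B.1 shows that this rule integrates every $f\in\mathcal F$ over $S$ with error at most $56D(X)\|f\|$. On a set with $D(X)=O(N^{-1}\log N)$, every convex region is thus handled at the rate $N^{-1}\log N$.

**Learned kernels.** Representation (1) gives $\|fg\|\le\|f\|\,\|g\|$. In any dimension, weights computed for $\mathbb 1_S$ can therefore be applied to $\phi f$ for every polynomial $\phi$, with error at most $C\|\phi\|\,\|f\|D(X)^\alpha$. They need not be recomputed as $\phi$ is trained.

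## 6 Future Directions

**Particular point sets.** Our lower bounds concern the worst point set of a given discrepancy. Sobol' points or lattices may admit better weights when $d\ge3$.

**Positive weights.** Our weights are signed, and for $d\ge3$ they come from duality. We do not know whether nonnegative weights always attain the exponent $\alpha$ for nonnegative monotone kernels.

**The endpoint.** We do not know whether the logarithm in Theorem 4.3 can be removed.

## 7 Conclusion

For convolutions with convex support, reweighting raises the discrepancy exponent from $1/d$ to $d/(2(d-1))$, and no other use of the samples gives a better general guarantee. This is exactly enough for discretization invariance in the plane. In higher dimensions, axis-parallel boxes are the only convex bodies whose indicators have the property.

# Appendix

Appendix A proves the two lemmas of Section 3 and collects the basic estimates. Appendix B proves the theorems.

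Whenever $X$ is given, we write $\delta=D(X)$. We let $\lambda$ be Lebesgue measure, $\mu$ the empirical measure of $X$ restricted to $[0,1)^d$, and $\eta=\lambda-\mu$. Then $|\eta(R)|\le\delta$ for every box $R$.

## A More Details on Fields and Kernels

### A.1 Proof of Lemma 3.2 (duality)

(a) Let $Z=\{u\in\mathcal F:u|_X=0\}$, and let $e$ be the stated supremum. It is finite because $\|u\|\le2V(u)$ on $Z$. A discrete operator returns the same value on $u$ and $-u$ for $u\in Z$, so $E(w,X)\ge e$.

By the Hahn–Banach theorem, $\mathcal H_w|_Z$ extends to a functional $\ell$ on $\mathcal F$ with $|\ell(f)|\le eV(f)$. The difference $\mathcal H_w-\ell$ vanishes on $Z$, so it is a weighted sum of samples.

(b) Equip $\mathcal F\times\mathbb R^X$ with the seminorm $\epsilon\|u\|+b\|y\|_\infty$. Extend the functional $(u,u|_X)\mapsto\mathcal H_w[u]$ to this space. The extension gives weights with $\sum|c_x|\le b$ and error at most $\epsilon\|f\|$.

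Change one weight by at most $\epsilon$ to make the rule exact on constants. Its error is then at most $2\epsilon\|f\|$. Apply this bound to $f-f(0)$. ∎

### A.2 Proof of Lemma 3.3 (convex supports)

A convex set $S$ meets each line in an interval or not at all. Hence
$$\mathbb 1_S=\mathbb 1_{S+[0,\infty)e_i}+\mathbb 1_{S+(-\infty,0]e_i}-\mathbb 1_{S+\mathbb Re_i}.$$
The three sets on the right are convex. Applying the identity for $i=1,\dots,d$ writes $\mathbb 1_S$ as a signed sum of $3^d$ monotone indicators.

For each of these, let $y_i$ be $x_i$ or $1-x_i$ according to its direction of monotonicity, and put $\ell=\Lambda(1+\sum_iy_i)$. Both $\ell$ and $\phi+\ell$ are nonnegative, at most $(d+2)\Lambda$, and monotone in those directions. So are their products with the indicator. Now use $\phi=(\phi+\ell)-\ell$. ∎

### A.3 Haar Components and Monotone Functions

Recall that $u=\sum_ju_j$ is an orthogonal expansion in $L^2$, and that $P_ku=\sum_{j\le k}u_j$. Put
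$$A_j=\sum_{j\text{-boxes }R}|u_j(R)|,\qquad B_j=\|u_j\|_\infty,\qquad n=\lceil\log_2(1/\delta)\rceil .$$

**Lemma A.1.** Let $\|u\|=1$ and $\theta=\max_X|u|$. Let $\nu_i$ be the $i$th marginal of $|\nu|$ in (1).

(a) $A_j\le1$.

(b) $B_j\lesssim\delta/v_j+\theta$.

(c) The oscillation of $u$ on a box $\prod_iI_i$ is at most $\sum_i\nu_i(I_i)$.

(d) $\int|u-P_{n\mathbf 1}u|\,d(\lambda+\mu)\le3d\delta$.

*Proof.* (a) Consider a step function $\mathbb 1_{[t,1]}$ in one variable. Its component of level zero is at most $1$. Each later component is supported on two intervals and has absolute value at most $1/2$. Take products and integrate against $\nu$.

(b) For a box $R$, (1) gives $|\int_Ru\,d\eta|\le\delta$. Also $|\int_Ru\,d\mu|\le\theta(|R|+\delta)$, and $\theta\le1$. Thus the mean of $u$ on $R$ is at most $2\delta/|R|+\theta$ in absolute value. Each value of $u_j$ is a signed sum of at most $2^d$ such means with $|R|\ge v_j$.

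(c) The function $\mathbb 1_{[t,\mathbf 1]}$ is constant on the box unless $t_i\in I_i$ for some $i$.

(d) Apply (c) to the cubes of side $2^{-n}$. Each set $\{x_i\in I\}$ with $|I|=2^{-n}$ has $(\lambda+\mu)$-measure at most $3\delta$. ∎

**Lemma A.2.** Let $g$ be a monotone kernel that is constant on $k$-boxes. Let $R$ be a $j$-box, and put $m_i=\max(2^{k_i-j_i},1)$ and $\beta=(d-2)/(d-1)$.

(a) $\left|\int_Rg\,d\eta\right|\le\delta\prod_im_i/\max_im_i$.

(b) If some $m_i=1$, then $\left|\int_Rg\,d\eta\right|\lesssim\delta(1+|R|/\delta)^\beta$.

*Proof.* By averaging over superlevel sets, we may assume $g=\mathbb 1_S$.

(a) The $k$-boxes cut $R$ into an $m_1\times\dots\times m_d$ grid. Consider its rows in the direction of the largest $m_i$. Each row meets $S$ in a single box.

(b) Suppose $m_d=1$, so that $g$ does not depend on $x_d$ within $R$. Cut $R$ into $p^{d-1}$ congruent cells along the first $d-1$ directions. The cells contained in $S$ merge into at most $p^{d-2}$ boxes.

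Each diagonal chain of cells, oriented by the monotonicity of $g$, contains at most one cell that meets both $S$ and its complement. There are at most $(d-1)p^{d-2}$ chains, and each cell has $(\lambda+\mu)$-measure at most $2|R|p^{1-d}+\delta$. The integral is therefore $\lesssim\delta p^{d-2}+|R|/p$. Choose $p=\lceil(|R|/\delta)^{1/(d-1)}\rceil$. ∎

## B Proofs

By Lemma 3.2(b) and linearity in $w$, Theorem 3.4 follows once we prove, for every monotone kernel $w$,
$$\left|\int wu\right|\lesssim\delta^\alpha\|u\|+\max_X|u|\qquad(u\in\mathcal F).\tag{2}$$

### B.1 Proof of Theorem 3.4 (the plane)

We analyze the rule of Section 5. The marked points exist by continuity of the area along the curve. The rectangles have disjoint interiors, so $2\delta(K-1)\le1$. For $k<K$, the interior of $R_k$ has area greater than $\delta$ and hence contains a sample. Since $|b_k|\le3\delta$, the weights have total size at most $5/2$.

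Let $\pi_k$ be the point mass of size $b_k$ at $y_k$, with $\pi_K=0$. Up to null sets, $S$ is the disjoint union of the sets $T_k$ and $S\cap R_k$. The error of the rule is therefore the signed measure $\sigma=\sum_k\sigma_k$, where
$$\sigma_k=\eta|_{T_k}+\lambda|_{S\cap R_k}-\pi_k .$$
We have $|\sigma_k(Q)|\le6\delta$ for every box $Q$, and $\sigma_k$ has total mass zero for $k<K$.

Fix a box $Q=Q_1\times Q_2$. Call $k$ *exceptional* if $k=K$, if $[s_{k-1},s_k]$ contains an endpoint of $Q_1$, or if $[t_k,t_{k-1}]$ contains an endpoint of $Q_2$. Each endpoint accounts for at most two indices below $K$. Thus at most nine indices are exceptional.

Write $I_k=[s_{k-1},s_k)$. For any other index, $\sigma_k(Q)=0$ unless $[s_{k-1},s_k]$ lies in the interior of $Q_1$ and one of the following holds.

- The interval $[t_k,t_{k-1}]$ lies strictly above the closure of $Q_2$. Then $\sigma_k(Q)=\eta(I_k\times Q_2)$.
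- It lies in the interior of $Q_2$. Since $\sigma_k$ has mass zero, $\sigma_k(Q)=-\eta(I_k\times Q_2^-)$, where $Q_2^-$ is the part of $[0,1]$ below $Q_2$.

The indices of each kind are consecutive. Each kind therefore contributes $\pm\eta$ of a single box, and
$$|\sigma(Q)|\le9\cdot6\delta+2\delta=56\delta .$$

This statement about all boxes is invariant under reflections, so it holds for monotone sets of every orientation. By (1), the rule has error at most $56\delta\|u\|$. This proves (2) for monotone indicators. Integrating over the superlevel sets of $w$ proves it for monotone kernels. ∎

### B.2 Proof of Theorem 3.4 (dimension at least three)

Normalize $\|u\|=1$ and put $\theta=\max_X|u|$. Since $|\int wu|\le1$, we may assume that $\delta$ is small. Define
$$a=\delta^{-1/(2(d-1))},\qquad L=\log_2a,\qquad l_0=\lfloor(1+d^{-2})L\rfloor .$$
Our target is $\delta^\alpha=a^{-d}=\delta a^{d-2}$. Since $d\ge3$, any fixed power of $L$ times $\delta$ is $\lesssim a^{-d}$.

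**Step 1: decomposing the kernel.** Discard the components $w_k$ with $|k|>dl_0$. By orthogonality and Lemma A.1(a), their contribution is at most
$$\sum_{|k|>dl_0}\left|\int w_ku_k\right|\lesssim\sum_{|k|>dl_0}v_k\lesssim L^{d-1}a^{-d-1/d}\lesssim a^{-d}.$$

The rest of $w$ is the sum of $O(L^d)$ *pieces* $g$, each with a shape $k$:

- *isotropic pieces* $g=P_{l\mathbf 1}w-P_{(l-1)\mathbf 1}w$, with $k=l\mathbf 1$ and $0\le l\le l_0$;
- *anisotropic pieces* $g=w_k$, with $\max_ik_i>l_0$ and $|k|\le dl_0$.

Averaging preserves monotonicity. Each piece is thus a signed sum of at most $2^d$ monotone kernels that are constant on $k$-boxes. Writing $J=2^{\max_ik_i}$, we claim that
$$v_k\ge a^{-d-1/d}\ge\delta,\qquad\int|g|\,d(\lambda+\mu)\lesssim\frac1J.\tag{3}$$

The first claim follows from $|k|\le dl_0$ and $d+1/d\le2(d-1)$. For the second, averaging a monotone kernel over intervals of length $2^{-l}$ in one variable changes it by at most $2^{-l}$ in $L^1(\lambda)$. Since averaging operators are contractions, both kinds of pieces have $\int|g|\,d\lambda\lesssim1/J$. Finally, $\mu(R)\le2|R|$ on $k$-boxes, because $v_k\ge\delta$.

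**Step 2: decomposing the field.** For each piece,
$$\int gu\,d\lambda=\int gu\,d\mu+\int g(u-P_{n\mathbf 1}u)\,d\eta+\sum_{j\le n\mathbf 1}\int gu_j\,d\eta .$$
Summed over the pieces, the first terms are $\lesssim\theta\sum_g1/J\lesssim\theta(1+L^d/a)\lesssim\theta$. The second terms are $\lesssim L^d\delta$ by Lemma A.1(d).

It remains to sum $\tau=|\int gu_j\,d\eta|$ over $O(L^{2d})$ pairs $(g,j)$. With $m_i$ as in Lemma A.2, that lemma and (3) give
$$\tau\lesssim\frac{B_j}{J},\tag{4}$$
$$\tau\lesssim\delta A_j\,\frac{\prod_im_i}{\max_im_i},\tag{5}$$
$$\tau\lesssim\delta A_j\,(1+v_j/\delta)^\beta\quad\text{if some }m_i=1.\tag{6}$$

**Step 3: two easy families.** If $v_j<\delta$, then $|j|>|k|$, so some $m_i=1$. By (6), these pairs contribute $\lesssim L^{2d}\delta$.

If $\theta>\delta/v_j$, then $B_j\lesssim\theta$. Bounds (4) and (5) give $\tau\lesssim\min(\theta/J,\delta J^{d-1})$. Use the first bound when $J\ge L^{2d}$ and the second otherwise. These pairs contribute $\lesssim\theta+L^{2d^2}\delta$.

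For all remaining pairs, $v_j\ge\delta$ and $B_j\lesssim\delta/v_j$. Put
$$\xi=v_j/\sqrt\delta=v_ja^{d-1},\qquad\gamma=J/a .$$
Since there are $1/v_j$ boxes of shape $j$, we have $A_j\lesssim\min(1,\xi^{-2})$.

**Step 4: pairs with every $m_i>1$.** Here $\prod_im_i=v_j/v_k\le\xi a^{1+1/d}$. The largest $m_i$ is at least the geometric mean, so (5) gives
$$\tau\lesssim\delta\min(1,\xi^{-2})\big(\xi a^{1+1/d}\big)^{1-1/d}\le\delta a^{1-1/d^2}\le a^{-d}a^{-1/d^2}.$$
The factor $a^{-1/d^2}$ absorbs the number of pairs.

**Step 5: anisotropic pieces with some $m_i=1$.** For any piece with some $m_i=1$, bounds (6) and (4) become
$$\tau\lesssim a^{-d}\min\left(\xi^\beta,\frac1{\xi\gamma}\right)\le a^{-d}\gamma^{-\beta/(1+\beta)}.\tag{7}$$
An anisotropic piece has $\gamma\ge a^{1/d^2}$, and $\beta>0$. Again a negative power of $a$ absorbs the number of pairs.

**Step 6: isotropic pieces with some $m_i=1$.** Let $j^*$ be the second entry when the coordinates of $j$ are listed in nonincreasing order, and put $\zeta=\min(J,2^{j^*})$. The smallest $m_i$ is $1$, the second smallest is $J/\zeta$, and all are at most $J$. Thus (5) gives $\tau\lesssim\delta J^{d-2}/\zeta$. Together with (7),
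$$\tau\lesssim a^{-d}\Phi,\qquad\Phi=\min\left(\xi^\beta,\ \frac1{\xi\gamma},\ \frac{\gamma^{d-2}}{\zeta}\right).$$

The function $\log\Phi$ is continuous and positively homogeneous in $(\log\xi,\log\gamma,\log\zeta)$. It is negative on the half-space $\log\zeta\ge0$ except at the origin. Indeed, $\Phi\ge1$ forces $\xi\ge1$, then $\gamma\le1/\xi\le1$, and then $\zeta\le\gamma^{d-2}\le1$, so that $\xi=\gamma=\zeta=1$. By compactness,
$$\Phi\le\exp\big(-c(|\log\xi|+|\log\gamma|+\log\zeta)\big).\tag{8}$$

If $\zeta=J=a\gamma$, then (8) gives $\Phi\le a^{-c}$. These pairs contribute $\lesssim a^{-d}$ in total.

Otherwise $\zeta=2^{j^*}$. The value of $\gamma$ determines the piece, the value of $\xi$ determines $|j|$, and all but one coordinate of $j$ are at most $\log_2\zeta$. Hence at most $d(1+\log_2\zeta)^{d-1}$ pairs share a triple $(\xi,\gamma,\zeta)$. Each of these three variables ranges over a geometric progression of ratio $2$. By (8), the sum of $\Phi$ over these pairs is $O(1)$.

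All contributions are $\lesssim a^{-d}+\theta$, which proves (2). ∎

### B.3 Two Lemmas for the Lower Bounds

Fix $0\le r\le d$. For a half-open box $Q$, let $h_Q$ vanish off $Q$. On $Q$, let it be the product over $i\le r$ of the function equal to $1$ on the lower half of the $i$th side and $-1$ on the upper half.

**Lemma B.1.** Let $r\le d-1$. Divide a half-open box $R_0\subset\Omega$ into an $n_1\times\dots\times n_d$ grid of congruent cells. Put $M=n_1\cdots n_r$, and suppose that $n_d$ divides $M$. For every bounded measurable $w$ and every family $\mathcal G$ of at most $M$ cells, there is a set $X$ with
$$D(X)\le\frac{2|R_0|}{M^2},\qquad E(w,X)\ge\frac cM\sum_{Q\in\mathcal G}\left|\int wh_Q\right| .$$
Its size may be any sufficiently large integer.

*Proof.* Let $\Sigma$ be the sum on the right. Choose $\mathcal G'\subset\mathcal G$ on which the integrals have a common sign and account for at least $\Sigma/2$. Define
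$$F_0=\sum_{\text{all cells}}h_Q,\qquad F_1=F_0-2\sum_{Q\in\mathcal G'}h_Q .$$
Let $G$ vanish off $R_0$ and, on $R_0$, be a right-continuous $\pm1$ square wave in $x_d$ with $M$ periods.

Within $R_0$, the function $F_0$ depends only on $x_1,\dots,x_r$. Each of $F_0,F_1,G$ is therefore a combination of $O(M)$ half-open box indicators with bounded coefficients, and has norm $O(M)$. Since $|\int w(F_0-F_1)|\ge\Sigma$, one choice of $F\in\{F_0,F_1\}$ makes $u=F-G$ satisfy
$$\left|\int wu\right|\ge\Sigma/2,\qquad V(u)\lesssim M .$$

The function $\rho=1+FG$ is a probability density, and $u=0$ wherever $\rho>0$. We estimate $\int_RFG$ for a box $R$. On each cell, $FG$ is a product of functions of one variable, with mean zero in each of $x_1,\dots,x_r,x_d$. In each of these $r+1$ directions, a cell can contribute only if it contains an endpoint of the corresponding side of $R$. This leaves at most two positions per direction.

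The integral of a square wave over an interval is at most half a period. Summing over the positions in the other directions gives
$$\left|\int_R(\rho-1)\right|\le2^{r+1}\cdot\frac{|R_0|}{2^rM\cdot2M}=\frac{|R_0|}{M^2}.$$
By the multivariate Glivenko–Cantelli theorem, a sufficiently large independent sample $X$ from $\rho$ has $D(X)\le2|R_0|/M^2$. Almost surely $u$ vanishes on it, and Lemma 3.2(a) applies. ∎

**Lemma B.2.** Let $S\subset(0,1)^d$ be a convex body, and let $1\le r\le d$. Suppose that the first $r$ coordinates of its normal are nonzero on a part of $\partial S$ of positive area. Then, for every large integer $a$, some cube $R_0$ with $S\subset R_0\subset\Omega$, divided into $(a-1)^d$ cubes $Q$ of side $1/a$, satisfies
$$\sum_Q\left|\int_Sh_Q\right|\ge\frac{c_S}a .$$

*Proof.* Let $h=h_{[0,1)^d}$ and $\Psi_a(y)=\int\mathbb 1_S(y+t/a)h(t)\,dt$. Take $R_0=z+[0,1-1/a)^d$ with $z$ uniform in $[0,1/a)^d$. For large $a$, this cube contains $S$, and the expectation of the sum is $\int|\Psi_a|$.

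A part of positive area of the given set lies on the upper or the lower boundary of $S$ in direction $e_1$. The two cases are symmetric. We take the upper boundary, which is the graph $y_1=\psi(y')$ of a concave function.

For $y'$ in a set $Y$ of positive measure, $\psi$ is differentiable and the first $r$ coordinates of $\mathbf n=(1,-\nabla\psi(y'))$ are nonzero. For such $y'$ and every $s\in\mathbb R$, as $a\to\infty$,
$$\Psi_a\big(\psi(y')-s/a,\ y'\big)\longrightarrow\Psi_{\mathbf n}(s):=\int_{\{\mathbf n\cdot t\le s\}}h(t)\,dt .$$

When $s$ is slightly larger than the minimum of $\mathbf n\cdot t$ on the unit cube, the region of integration has positive volume and $h$ has constant sign on it. Thus $\int|\Psi_{\mathbf n}|>0$. Fatou's lemma gives
$$\liminf_{a\to\infty}\ a\int|\Psi_a|\ \ge\int_Y\int_{\mathbb R}|\Psi_{\mathbf n}(s)|\,ds\,dy'>0 .$$
Choose $z$ for which the sum is at least its expectation. ∎

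### B.4 Proof of Theorem 4.1 (sharpness)

In this proof and the next, constants in lower bounds may depend on $S$. After permuting coordinates, Lemma B.2 applies with $r=d-1$.

Only cubes that meet $\partial S$ contribute to its sum. They lie within distance $\sqrt d/a$ of $\partial S$, so there are $O(a^{d-1})$ of them. The $M=(a-1)^{d-1}$ largest terms therefore have sum $\gtrsim1/a$. Lemma B.1 gives
$$D(X)\le2(a-1)^{-2(d-1)},\qquad E(\mathbb 1_S,X)\gtrsim a^{-d}.$$
Take the smallest $a$ for which the first bound is at most $\delta$. Then $E(\mathbb 1_S,X)\gtrsim\delta^\alpha$.

For the last assertion we use Nikolov (2017, Theorem 1): any $m$ points in $\mathbb R^d$ have a two-coloring with imbalance $O(\log^{d-1/2}m)$ on every anchored box. By inclusion–exclusion, the same order holds on all boxes. For even $m$, recoloring $O(\log^{d-1/2}m)$ points makes the two classes equal in size.

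Start with the set just constructed for the discrepancy bound $(\log N)^{d-1/2}/N$, choosing its size to be a power of two larger than $N$. Repeatedly keep one color class until $N$ points remain. Halving a set of size $m$ increases its discrepancy by $O(m^{-1}\log^{d-1/2}m)$. These increases sum to $O(N^{-1}\log^{d-1/2}N)$, and removing points cannot decrease $E$. ∎

*Remark.* For a ball, Lemma B.2 with $r=d$ also recovers the first row of the table. With suitable signs, the density $1+\sum_Q\pm h_Q$ differs from $\lambda$ by at most $a^{-d}$ on every box, but by $\gtrsim1/a$ on the ball.

### B.5 Proof of Theorem 4.2 (invariant convex bodies)

If $S$ is a box, (1) gives $|\int_Su|\le\delta\|u\|+\max_X|u|$. Lemma 3.2(b) then gives invariance.

Suppose that $S$ is not an axis-parallel box. A convex body is determined up to translation by its surface area measure, by Minkowski's uniqueness theorem (Schneider, 2014). A surface area measure concentrated on the directions $\pm e_i$ is that of an axis-parallel box. Hence two coordinates of the normal, say the first two, are nonzero on a part of $\partial S$ of positive area.

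Apply Lemma B.2 with $r=2$. Split its cube into $(a-1)^{d-2}$ boxes, each one cell thick in directions $3,\dots,d$. One of these boxes has
$$\sum_Q\left|\int_Sh_Q\right|\gtrsim a^{-(d-1)} .$$
It has volume at most $a^{-(d-2)}$ and consists of $M=(a-1)^2$ cells. Since $d\ge3$, Lemma B.1 applies with $n_d=1$. It gives
$$D(X)\lesssim a^{-d-2},\qquad E(\mathbb 1_S,X)\gtrsim a^{-d-1}.$$
The ratio $E/D$ is unbounded as $a\to\infty$. ∎

### B.6 Proof of Theorem 4.3 (general kernels)

**Necessity.** Suppose that $E(w,X)\le\kappa D(X)$ for all $X$. Fix $k$ and a slab. After permuting coordinates, the slab is given by $x_d\in I$, and the indices $i<d$ with $k_i\ge1$ are $1,\dots,r$.

Let $w^I$ be the Haar component of shape $(k_1,\dots,k_{d-1})$ of the average of $w$ over $x_d\in I$. On the slab, $w_k=w^I-w^{I^+}$, where $I^+$ is the dyadic parent of $I$. The second term is absent when $k_d=0$.

Apply Lemma B.1 to $R_0=[0,1)^{d-1}\times I$, with $n_i=2^{k_i-1}$ for $i\le r$, all other $n_i=1$, and $\mathcal G$ the family of all $M$ cells. It gives
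$$\sum_Q\frac1{|Q|}\left|\int wh_Q\right|=\frac M{|R_0|}\sum_Q\left|\int wh_Q\right|\lesssim\kappa .$$
The sum of $|w^I|$ over the slab is $2^r$ times the left side. The same argument applies to $I^+$, so $[w]\lesssim\kappa$.

**Sufficiency.** Let $u|_X=0$ and $\|u\|=1$, and now put $L=\log_2(2/\delta)$. Since $\|w_k\|_\infty\le[w]$, the components with $v_k<2\delta$ contribute at most
$$[w]\sum_{v_k<2\delta}v_kA_k\lesssim[w]\,\delta L^{d-1}.$$

There are $O(L^d)$ other shapes $k$. For each of them, $\int w_ku\,d\lambda=\int w_ku\,d\eta$. Write
$$u=(u-P_{n\mathbf 1}u)+P_{k-\mathbf 1}u+\sum_ju_j ,$$
where the sum is over $j\le n\mathbf 1$ with $j_i\ge k_i$ for some $i$. We bound the three parts in turn.

1. The first contributes $\lesssim[w]\delta$, by Lemma A.1(d).
2. The second is zero if some $k_i=0$. Otherwise, every $(k-\mathbf 1)$-box $\prod_iI_i$ has volume greater than $\delta$ and so contains a zero of $u$. On that box, $|P_{k-\mathbf 1}u|\le\sum_i\nu_i(I_i)$ by Lemma A.1(c). Each $I_i$ corresponds to two slabs of $k$-boxes. Summing over slabs bounds the contribution by $2d[w]\delta$.
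3. In the third, each $j$-box meets only the $k$-boxes of one slab. The integral of $w_k$ against $\eta$ over that $j$-box is thus at most $[w]\delta$ in absolute value. Since $A_j\le1$, the $O(L^d)$ terms contribute $\lesssim[w]\delta L^d$.

Summing over $k$ gives $|\int wu|\lesssim[w]\delta L^{2d}$. Since $\|u\|\le2V(u)$ whenever $u$ vanishes on $X$, Lemma 3.2(a) completes the proof. ∎
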